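# Estimating every coefficient of a Gibbs distribution on perfect matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Gibbs distribution on the perfect matchings of an $n$-vertex graph, where the Hamiltonian counts the red edges of a matching. Its coefficient $c_k$ is the number of perfect matchings with exactly $k$ red edges, and deciding whether $c_k>0$ is the Exact Matching problem. Sampling methods estimate $c_k$ only when level $k$ has noticeable probability at some temperature. Here that probability can be exponentially small at all temperatures.

We estimate all the coefficients to relative error $\varepsilon$ in time $\exp(\tilde O(n^{1-\delta}))\,\mathrm{poly}(1/\varepsilon)$, with $\delta=1/4$ for bipartite graphs and $\delta=1/34$ for general graphs. To our knowledge this is the first subexponential approximation scheme for counting exact matchings. The main step shows that the uniform distribution on every level is dominated, up to a subexponential factor, by one mixture of Gibbs distributions with few pinned edges. We also show that such mixtures cannot achieve a factor below $\exp(\Omega(\sqrt n))$.

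## 1 Introduction

An integer-valued Hamiltonian $H$ on a finite set $\Omega$ defines the Gibbs distributions

$$\mu_\beta(x)=\frac{e^{\beta H(x)}}{Z(\beta)},\qquad Z(\beta)=\sum_k c_ke^{\beta k},\qquad c_k=|\{x: H(x)=k\}| .$$

The sequence $(c_k)$ is the density of states. Harris and Kolmogorov [12] showed how to estimate it from samples of $\mu_\beta$. Their algorithm handles the *visible* coefficients, meaning those for which $\max_\beta\mu_\beta(H=k)\ge\mu_*$. Its cost grows linearly with $1/\mu_*$, and they proved this dependence necessary.

This paper concerns the remaining coefficients. Let $G=(V,E)$ be a simple graph on $n$ vertices, with integer edge weights $|w(e)|\le W$. We take $\Omega$ to be its set of perfect matchings and $H(M)=\sum_{e\in M}w(e)$. Our problem is

> $P_{\rm all}$: given $\varepsilon\in(0,1)$, compute numbers $\hat c_k$ with $e^{-\varepsilon}c_k\le\hat c_k\le e^{\varepsilon}c_k$ for every integer $k$.

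Throughout, $\Omega\neq\emptyset$ and $W$ is an integer with $1\le W\le\sqrt n$. Logarithms are natural, and $\tilde O$ hides powers of $\log n$.

**Applications and related work.** With weights in $\{0,1\}$, deciding whether $c_k>0$ is the Exact Matching problem of Papadimitriou and Yannakakis [21]. It has a randomized polynomial-time algorithm [19], and a deterministic one has been announced for bipartite graphs [6]. These algorithms do not count solutions. The coefficients can be computed exactly in polynomial time for planar graphs [1], and in time $2^{n/2}\mathrm{poly}(n)$ in general [3]. Exact counting needs time $2^{\Omega(n)}$ under the counting exponential time hypothesis [5]. Estimators based on random determinants lose exponential factors in the worst case; see [2].

The partition function has an FPRAS, by Jerrum, Sinclair and Vigoda [15] for bipartite graphs and by a recent preprint [20] for general graphs. This does not solve $P_{\rm all}$. The application to matchings in [12] counts them by size, where log-concavity makes every coefficient visible. Once edges are coloured, a non-empty level can have probability $2^{-\Omega(n)}$ at every temperature (Section 7).

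### 1.1 Our contribution

Put $\delta=1/4$ if $G$ is bipartite, and $\delta=1/34$ otherwise.

**Theorem 1.** *There is an algorithm that solves $P_{\rm all}$ with probability at least $3/4$ in time*
$$\exp\big(\tilde O(n^{1-\delta}W^{2\delta})\big)\cdot\mathrm{poly}(1/\varepsilon).$$

This is subexponential whenever $W\le n^{1/2-\Omega(1)}$. The algorithm rests on a structural result. If $S$ is a subset of some perfect matching, define

$$Z_S(\beta)=\sum_{M\in\Omega,\ M\supseteq S}e^{\beta H(M)},\qquad \mu_{S,\beta}(M)=\frac{e^{\beta H(M)}}{Z_S(\beta)}\quad(M\supseteq S).$$

**Theorem 2.** *There is $s=\tilde O(n^{1-\delta}W^{2\delta})$ with the following property. For every $M\in\Omega$ there are $S\subseteq M$ with $|S|\le s$ and $\beta$ with $|\beta|\le n\log n$ such that*
$$\mu_{S,\beta}(M)\ \ge\ e^{-s}/c_{H(M)} .$$

Here are two consequences.

**Theorem 3.** *For a graph with $m$ edges, the number of even subgraphs with exactly $k$ edges can be estimated to relative error $\varepsilon$, for all $k$, in time $\exp(\tilde O(m^{33/34}))\,\mathrm{poly}(1/\varepsilon)$.*

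**Theorem 4.** *Exact Matching in general graphs has a deterministic algorithm running in time $\exp(\tilde O(n^{33/34}))$.*

We do not obtain an FPRAS, and the exponents are not optimized. Section 7 shows that Theorem 2 requires $s=\Omega(\sqrt n)$. The preprint [20] is used only for Theorem 3 and the non-bipartite case of Theorem 1.

### 1.2 Algorithm overview

The algorithm chooses $S$ and $\beta$ at random, samples from $\mu_{S,\beta}$, and reweights as in Karp and Luby [18]. The work lies in Theorem 2. A level can be invisible for three reasons, and we remove each by pinning edges of $M$.

**(A) Long alternating cycles.** Changing $H$ may require switching a very long cycle. We pin edges until near-perfect matchings can be made perfect by a short repair. For bipartite graphs this is the expander decomposition of Jerrum and Vazirani [17]. For general graphs we split the graph into pieces that are bipartite up to small gadgets, and pieces that satisfy Tutte's condition with room to spare. We find short repairs in the latter by analysing Edmonds' primal-dual search [7, 10]. Csóka and Lippner [4] proved related bounds for regular expanders. Given short repairs, the injection of Jerrum and Sinclair [14] produces many matchings of roughly any prescribed weight.

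**(B) Divisibility.** Nearly all matchings may lie in the wrong residue class. We reserve short alternating cycles of $M$ that can correct any small error in the weight, in the spirit of the absorbing method [22]. Shortcuts and zero-sum arguments were used for the decision problem on graphs of bounded independence number in [8].

**(C) Extreme levels.** Near the minimum or maximum of $H$ there is no room to make corrections. There, linear programming duality gives a few pins that make $M$ exactly optimal.

### 1.3 Computing with Gibbs distributions

**Theorem 5** ([15] for bipartite graphs, [20] in general). *There is an FPRAS for the number of perfect matchings of a simple graph.*

Edge activities are simulated in the usual way. A gadget of value $a$ is a graph with two terminals that has $a$ perfect matchings, and exactly one after both terminals are deleted. A path of three edges has value 1. Gadgets in parallel add their values, and two gadgets joined in series through an extra edge multiply them. So any positive integer $a$ has a bipartite gadget of size $O(\log 2a)$.

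Thus, when $e^\beta$ is a rational with polynomially many bits, $Z_S(\beta)$ has an FPRAS. By self-reducibility [16], we can also sample from $\mu_{S,\beta}$ within variation distance $\eta$ in time $\mathrm{poly}(n,1/\eta)$.

### 1.4 Definitions and elementary facts

- The *distance* between matchings $F,F'$ is $|F\oplus F'|$. A *hole* is an unmatched vertex.

- To *pin* a matching $S$ is to delete its vertex set $V(S)$ from the graph.

- The *weight* of an $M$-alternating cycle $C$ is $H(M\oplus C)-H(M)$.

- The *unwinding* from a perfect matching $F_1$ to another one $F_2$ treats the cycles of $F_1\oplus F_2$ in order of their smallest vertices. On a cycle $v_0\dots v_{2r-1}$ with $v_0v_1\in F_1$, it deletes $v_0v_1$, replaces $v_{2i}v_{2i+1}$ by $v_{2i-1}v_{2i}$ for $i=1,\dots,r-1$, and adds $v_{2r-1}v_0$. Each intermediate matching $F$ has at most two holes, and consecutive ones are within distance 2.

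- For such an $F$, the multiset $F_1+F_2-F$ covers the holes of $F$ twice and all other vertices once. Deleting at most two edges from it leaves a matching $F^*$ with at most two holes. The pair $(F_1,F_2)$ is determined by $F$, $F^*$, the deleted edges, and one edge of $F_1$ on the current cycle.

## 2 Main structures and subroutines

The subroutines below take the matching $M$ as input and are needed only in the analysis. We state their guarantees here and prove them in Sections 4 and 5.

**Decompose.** This handles (A). It also reduces divisibility to a question about short cycles.

**Theorem 6.** *Let $\alpha\in[1/n,1]$. There are positive integers $L\le\ell$, with $\ell=\tilde O(\alpha^{-1})$ for bipartite graphs and $\ell=\tilde O(\alpha^{-11})$ in general, such that the following holds. Given a graph on at most $n$ vertices and a perfect matching $M$, one can pin $O(\alpha n\log n)$ edges of $M$ so that the remaining graph $G'$ and matching $M'$ have two properties.*

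*(a) If a matching of $G'$ has at most two holes, and each of its edges lies in some perfect matching of $G'$, then it is within distance $L$ of a perfect matching of $G'$.*

*(b) Let $g\ge0$ be an integer. If every $M'$-alternating cycle of length at most $\ell$ has weight in $g\mathbb Z$, then every perfect matching of $G'$ has weight in $H(M')+g\mathbb Z$.*

From now on, $A=\ell W$, and a *short cycle* is an $M$-alternating cycle of length at most $\ell$. Its weight lies in $[-A,A]$.

**FindAbsorber.** This handles (B).

**Theorem 7.** *For every $M\in\Omega$ there are a family $\mathcal C$ of at most $20A^2$ vertex-disjoint short cycles and an integer $g\ge 0$ with two properties.*

*(a) Every short cycle disjoint from $\mathcal C$ has weight in $g\mathbb Z$.*

*(b) If $g>0$, there is $\sigma$ with $|\sigma|\le5A^2$ such that every multiple of $g$ in $[\sigma-4A,\sigma+4A]$ is the total weight of a subfamily of $\mathcal C$.*

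**Extreme and interior levels.** Let $c'_j$ be the coefficients of $G'$, and let $k^-,k^+$ be the least and greatest weights of its perfect matchings. Let $\varphi$ be the least concave function on $[k^-,k^+]$ with $\varphi(j)\ge\log c'_j$ for all $j$. Since $0\le\varphi\le n\log n$, for any $D>0$,

$$\text{all slopes of }\varphi\text{ on }[k^-+D,\;k^+-D]\text{ have absolute value at most }\frac{n\log n}{D}.\tag{1}$$

**Lemma 8.** *If $H(M')\le k^-+D$, there is $S'\subseteq M'$ with $|S'|\le3D$ such that $M'$ has minimum weight among the perfect matchings of $G'$ containing $S'$. The symmetric statement holds for $k^+$.*

**Lemma 9.** *Suppose $G'$ satisfies Theorem 6(a), and let $t\in[k^-+D,k^+-D]$. Then*
$$\log\sum_{|j-t|\le4A}c'_j\ \ge\ \varphi(t)-O(L\log n)-\frac{4A\,n\log n}{D}.$$

## 3 Solving $P_{\rm all}$

Let $\mathcal P$ be the set of pairs $(S,\beta)$ in which $S$ extends to a perfect matching, $|S|\le s$, and $\beta\in[-n\log n,n\log n]$ is an integer multiple of $\log(1+\frac1{nW})$. Then $|\mathcal P|=n^{O(s)}$. Put $B=e^{s+1}|\mathcal P|$ and

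$$q(M)=\frac1{|\mathcal P|}\sum_{(S,\beta)\in\mathcal P,\ S\subseteq M}\frac{e^{\beta H(M)}}{Z_S(\beta)} .$$

**Algorithm 1:** Solving $P_{\rm all}$.

1. Estimate every $Z_S(\beta)$, $(S,\beta)\in\mathcal P$, within a factor $e^{\pm\varepsilon/2}$. Let $\hat q$ be the resulting estimate of $q$.
2. Set $N=\Theta(B\varepsilon^{-2}\log n)$. For $i=1,\dots,N$, choose $(S,\beta)\in\mathcal P$ uniformly and draw $M_i\sim\mu_{S,\beta}$.
3. Output $\hat c_k=\frac1N\sum_{i:\,H(M_i)=k}1/\hat q(M_i)$ for each $k$.

*Proof of Theorem 1.* Any two values of $H$ differ by at most $nW$. So rounding $\beta$ to the grid changes $\mu_{S,\beta}(M)$ by a factor of at most $e$. Theorem 2 then gives $q(M)\ge1/(Bc_k)$ whenever $H(M)=k$.

If $c_k=0$ then $\hat c_k=0$. Otherwise, for $M\sim q$, the variable $\mathbf 1[H(M)=k]/(c_kq(M))$ has mean 1 and lies in $[0,B]$. By Chernoff's inequality and a union bound, with probability at least $11/12$ its empirical mean lies in $[e^{-\varepsilon/2},e^{\varepsilon/2}]$ for all such $k$. Using $\hat q$ in place of $q$ costs another factor $e^{\pm\varepsilon/2}$.

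Run line 1 with total failure probability $1/12$, and draw each sample within variation distance $1/(12N)$. By Section 1.3 the running time is $\mathrm{poly}(B,1/\varepsilon)$. ∎

### 3.1 Proof of Theorem 2

Fix $M$ and let $k=H(M)$. Write $\ell=\tilde O(\alpha^{-p})$, where $p=1$ or $p=11$ as in Theorem 6. Then $\delta=1/(3p+1)$. Set

$$\alpha=(W^2/n)^{\delta},\qquad D=5A^2+A\sqrt n .$$

Since $W^2=n\alpha^{3p+1}$, we have

$$A^2\ell=\tilde O(\alpha n),\qquad A\sqrt n=\tilde O(n\alpha^{(p+1)/2})=\tilde O(\alpha n).\tag{2}$$

Apply Theorem 7, and pin all edges of $M$ on the cycles of $\mathcal C$. Then apply Theorem 6 to the remaining graph, obtaining $G'$ and $M'$. Let $S$ be the set of all pinned edges, so $|S|=\tilde O(\alpha n)$. Put $k'=H(M')$. By Theorems 7(a) and 6(b), every perfect matching of $G'$ has weight in $k'+g\mathbb Z$.

*Case 1: $k'$ is within $2D$ of $k^-$ or $k^+$.* By symmetry, suppose it is $k^-$. By Lemma 8, we can add at most $6D$ edges of $M$ to $S$ so that $k$ is the minimum weight of a perfect matching containing $S$. For $\beta=-n\log n$,
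$$e^{-\beta k}Z_S(\beta)\le c_k+|\Omega|e^{\beta}\le2c_k .$$
Hence $\mu_{S,\beta}(M)\ge1/(2c_k)$.

*Case 2: otherwise.* Now $k^-<k^+$, so $g>0$. Let $t=k'-\sigma$, which lies in $[k^-+D,k^+-D]$.

Let $F$ be a perfect matching of $G'$ with $|H(F)-t|\le4A$. Then $k'-H(F)$ is a multiple of $g$ within $4A$ of $\sigma$. So switching a suitable subfamily of $\mathcal C$ in $F\cup S$ gives a perfect matching of $G$ of weight exactly $k$. Different $F$ give different matchings. Lemma 9 and (1) therefore yield

$$\log c_k\ \ge\ \varphi(k')-O(L\log n)-\frac{(4A+5A^2)\,n\log n}{D}\ \ge\ \varphi(k')-\tilde O(\alpha n),$$

where the last step uses (2).

Let $-\beta$ be the slope of a supporting line of $\varphi$ at $k'$. Then $|\beta|\le n\log n$, and
$$\frac1{\mu_{S,\beta}(M)}=\sum_jc'_je^{\beta(j-k')}\le(nW+1)\,e^{\varphi(k')} .$$

In both cases the theorem holds with $s=\tilde O(\alpha n)=\tilde O(n^{1-\delta}W^{2\delta})$. ∎

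## 4 Proof of Theorem 6: Procedure Decompose

### 4.1 Splitting into pieces

Let $K=1$ in the bipartite case and $K=\lceil100/\alpha^2\rceil$ otherwise. We maintain a partition of the unpinned vertices into *pieces*, such that no perfect matching of the unpinned graph uses an edge between two pieces. Neighbourhoods are taken in the subgraph induced by the piece at hand, and $N(U)$ excludes $U$.

A *gadget family* is a family of disjoint, pairwise non-adjacent vertex sets, each of odd size at most $K$. There are three types of pieces.

- A *small* piece has at most $K$ vertices.
- A *barrier* piece consists of a family of $j$ gadgets and a set $Y$ of $j$ further vertices.
- A *plain* piece has no prescribed structure.

A perfect matching of a barrier piece sends exactly one edge from each gadget to $Y$. Define a bipartite graph $\Gamma$ on the gadgets and $Y$, joining $B$ to $y$ if $y$ has a neighbour $v\in B$ such that $B-v$ has a perfect matching. Perfect matchings of the piece project to perfect matchings of $\Gamma$, and every perfect matching of $\Gamma$ lifts.

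A bipartite graph starts as one barrier piece, whose gadgets are the single vertices of one side. Any other graph starts as one plain piece. We apply the following rules as long as possible, discarding empty pieces.

**Rule 1.** Suppose a plain piece $P$ contains a set $U$ with $0<|U|\le|P|/2$ and $|N(U)|\le\alpha|U|$. Pin the edges of $M$ that cover $N(U)$. What remains of $U$ and of $P\setminus U$ forms two non-adjacent plain pieces.

Charge $\alpha$ to each vertex of $U$. Each such vertex is now pinned or lies in a plain piece of at most half the size.

**Rule 2.** Suppose a plain piece contains a family of $j\ge1$ gadgets whose union has neighbourhood $Y$ with $|Y|\le(1+\alpha)j$. Each gadget sends an odd number of edges of $M$ to $Y$. Call it *regular* if it sends exactly one. At most $\alpha j/2$ gadgets are irregular.

Pin the edges of $M$ at those vertices of $Y$ that are not matched to regular gadgets. There are at most $3\alpha j/2$ of them. The regular gadgets and the rest of $Y$ form a barrier piece, which by parity no perfect matching can leave. The other unpinned vertices form a plain piece. Charge $3\alpha$ to each regular gadget.

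**Rule 3.** Suppose a barrier piece with $j$ gadgets has a set $\mathcal U$ of gadgets with $0<|\mathcal U|<j$ and
$$|N_\Gamma(\mathcal U)|\le|\mathcal U|+\alpha\min\{|\mathcal U|,\,j-|\mathcal U|\}.$$
Pin the edges of $M$ at those vertices of $N_\Gamma(\mathcal U)$ that are not matched to $\mathcal U$. Each gadget that loses a vertex becomes a small piece. Every perfect matching must now match $\mathcal U$ onto its set of $M$-partners. So $\mathcal U$ and its partners form one barrier piece, and the other intact gadgets and their partners form another.

Charge $\alpha$ to each gadget in the smaller of $\mathcal U$ and its complement. Each such gadget is retired or lies in a piece with at most half as many gadgets.

The process terminates, and the charges show that it pins $O(\alpha n\log n)$ edges. The resulting pieces have the following property.

**Proposition 10.** *Let $P$ be a final piece, and let $S$ be a subset of a perfect matching of $P$. Let $F$ be a matching of $P-V(S)$ with $m$ holes. Then $P-V(S)$ has a perfect matching whose distance from $F$ is*
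$$\tilde O\big((m+|S|)(\alpha^{-3}|S|+\alpha^{-4})\big).$$
*In the bipartite case with $S=\emptyset$, the distance is $O(m\alpha^{-1}\log n)$.*

This is immediate for small pieces. We treat the other two types in turn.

### 4.2 Barrier pieces

Choose a perfect matching of $P$ containing $S$. Fix its edges on all gadgets that meet $V(S)$, and delete those gadgets and their partners from $\Gamma$. The resulting graph $\Gamma'$ has lost $x\le|S|$ vertices on each side and has a perfect matching.

At least $j-x-m$ gadgets of $\Gamma'$ contain no hole. Each of them sends an odd number of edges of $F$ to $Y$, so at most $(x+m)/2$ send more than one. At most $x$ send an edge to a deleted partner. Hence $F$ induces a matching of $\Gamma'$ that misses only $O(m+x)$ gadgets.

We augment this matching repeatedly. Starting from an unmatched gadget, let $\mathcal U_i$ be the set of gadgets reachable by alternating paths with at most $2i$ edges. As long as $\mathcal U_i$ has no unmatched neighbour,

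$$|\mathcal U_{i+1}|=1+|N_{\Gamma'}(\mathcal U_i)|\ \ge\ |\mathcal U_i|+\max\big\{1,\ \alpha\min\{|\mathcal U_i|,j-|\mathcal U_i|\}-x\big\}.$$

Here we used Hall's condition in $\Gamma'$ and the fact that Rule 3 does not apply. So there is an augmenting path of length $O((x+\log n)/\alpha)$.

After all augmentations, lift the matching to $P$, retaining $F$ on the unaffected gadgets. Each affected gadget costs $O(K)$ edges. The total distance is $O(K(m+x)(x+\log n)/\alpha)$, which gives both bounds of Proposition 10.

### 4.3 Plain pieces

Put $X=V(S)$. It suffices to reduce the number of holes by two while changing $\tilde O(K|X|+\alpha^{-4})$ edges.

A *root set of radius $r$* is a set $R\subseteq P\setminus X$ such that:

- $R$ contains exactly one hole $u$, and $F$ matches $R-u$ within itself;
- every vertex of $R$ can be reached from $u$ by an even alternating path inside $R$ with at most $r$ non-matching edges.

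Contract $R$ to a single vertex in $P-X$. An alternating path from this vertex lifts to one from $u$ with at most $r$ additional non-matching edges. Since $P-X$ has a perfect matching, there is an augmenting path from $u$. Its part after the last visit to $R$ is an augmenting path in the contracted graph.

**The search.** From the contracted vertex we run Edmonds' primal-dual search, with cost 0 on $F$ and cost 1 on all other edges [7, 10]. We recall what is needed.

The search grows an alternating tree in continuous time. Its odd nodes are single vertices, and its even nodes are blossoms, possibly singletons. Let $T_t$ be the set of vertices of the contracted graph in the tree at time $t$.

Each vertex has a height $h_t(v)$, initially zero. The height rises at unit rate while $v$ lies in an even node, and falls at unit rate while $v$ is odd. An event occurs when $h(a)+h(b)=1$ for an edge $ab$ with $a$ even and $b$ either outside the tree or in another even node.

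- If $b$ is a hole outside the tree, the search stops with an augmenting path.
- If $b$ is matched and outside the tree, it becomes odd and its mate $F(b)$ becomes even.
- If $b$ is even, the cycle closed by $ab$ is shrunk into one even node.

Consequently,

$$h_t(a)+h_t(b)\le1\quad\text{for every edge $ab$ not inside an even node.}\tag{3}$$

Each even vertex $v$ has the usual even alternating path $\pi_v$ from the root, which follows the tree. If $v$ lies in a blossom with base $z$, then $\pi_v$ is $\pi_z$ followed by a path inside that blossom. The cost $d(v)$ of $\pi_v$ satisfies

$$d(v)=t-h_t(v)\le2t.\tag{4}$$

It suffices to check the equality when $v$ becomes even. In a growth event, $d(F(b))=d(a)+1=t$. In a shrinking event, let $y$ be an odd vertex on the branch of $a$, which entered the tree at time $t_y$. Then $\pi_y$ follows $\pi_b$, the edge $ba$, and $\pi_a$ backwards to $y$. Its cost is $d(b)+1+d(a)-t_y=2t-t_y=t-h_t(y)$.

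Until the search stops there is always another event, since otherwise the tree would certify that no augmenting path starts at the root. By (4), an event occurs at time $d(a)+1$ or $(d(a)+d(b)+1)/2$. Both are at most the number of vertices already in the tree. Hence, while the search is running,

$$|T_t|\ge t.\tag{5}$$

Fix a time $t\ge K|X|$ at which the search is running. Write $T=T_t$, so $|X|\le|T|/K$ by (5). Let $\lambda(v)$ be the amount of time up to $t$ during which $v$ was odd, and set
$$\Lambda=2K\lceil2\alpha^{-1}\log K\rceil=\tilde O(\alpha^{-3}).$$

**Lemma 11.** *At most $\alpha|T|/20$ vertices have $\lambda(v)>\Lambda$.*

*Proof.* Let $n_\theta$ be the number of vertices with $\lambda>\theta$, and let $\theta\ge2K$. Such a vertex $y$ is still odd at time $\tau=t_y+\theta$. Let $B_y$ be its child blossom at that time. The base of $B_y$ is $F(y)$, which then has height $\theta$.

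Every $v\in B_y$ entered the tree no earlier than $t_y$ and is even by time $\tau$. Also $d(v)\le d(F(y))+|B_y|$. Thus

$$\lambda(v)\le\theta,\qquad\theta-|B_y|\le h_\tau(v)\le\theta-2\lambda(v).\tag{6}$$

The sets $B_y$ are disjoint. Indeed, blossoms form a laminar family, and $B_{y'}\subseteq B_y$ with $y'\ne y$ would force $y'\in B_y$, contrary to $\lambda(y')>\theta$. So at least $n_\theta-|T|/K$ of these sets have size at most $K$. Consider only those.

By (6), their vertices have $\lambda\le K/2$. By (3) and (6), a vertex $b\notin X$ in the neighbourhood of such a set $B_y$ has
$$\lambda(b)\ge-h_\tau(b)\ge\theta-K-1>\max\{\theta-2K,\ K/2\}.$$
In particular, $b$ is not the root and lies in none of these sets. They therefore form a gadget family in $P$ with at most $n_{\theta-2K}+|X|$ neighbours. Since Rule 2 does not apply,
$$n_{\theta-2K}+|X|\ge(1+\alpha)\,(n_\theta-|T|/K).$$
So $n_\theta\le n_{\theta-2K}/(1+\alpha)+2|T|/K$. Iterating from $n_0\le|T|$ gives
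$$n_\Lambda\le\frac{|T|}K+\frac{4|T|}{\alpha K}\le\frac{\alpha|T|}{20}.\qquad\blacksquare$$

**Lemma 12.** *By time $t_0=K|X|+O(\Lambda\alpha^{-1}\log n)$, either the search has stopped, or some even node, with $R$ expanded, contains all but at most $(|P|-|R|+1)/4$ vertices of $P$.*

*Proof.* Suppose the search has not stopped. The tree can grow by a factor $1+\alpha/20$ only $O(\alpha^{-1}\log n)$ times. So there is $t\in[K|X|+3\Lambda,\,t_0]$ with $|T_t\setminus T_{t-3\Lambda}|\le\alpha|T_t|/20$. For this $t$, put
$$Q=X\cup\{v:\lambda(v)>\Lambda\}\cup(T_t\setminus T_{t-3\Lambda}).$$
By Lemma 11, $|Q|\le\alpha|T|/8$.

Every vertex of $T\setminus Q$ has height at least $3\Lambda-2\Lambda>1$, and so is even. Divide $P\setminus Q$ into parts, one for each even node and one for the vertices outside the tree. By (3), no edge joins different parts.

Since Rule 1 does not apply, a union of parts of size at most $|P|/2$ has size at most $|Q|/\alpha\le|T|/8\le|P|/8$. The parts have total size at least $7|P|/8$. So some part has more than $|P|/2$ vertices, and all the others together have at most $|T|/8$.

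The large part is not the outside of the tree, because $|T\setminus Q|\ge7|T|/8$. It therefore lies in an even node, which misses at most $|T|/4$ vertices of $P$. Finally, $|T|\le|P|-|R|+1$. ∎

*Proof of Proposition 10 for plain pieces.* We run searches in stages, resetting the heights each time, until one of them stops by time $t_0$.

In the first stage, $R$ is a single hole. If the search does not stop, Lemma 12 gives a blossom with at least $3|P|/4$ vertices. Switch $F$ along the path to its base, which changes $O(t_0)$ edges. By (4), the blossom is now a root set of radius $2t_0$.

In each later stage, both $R$ and the blossom from Lemma 12 contain more than half of $P$, so the blossom contains $R$. We take it as the next root set. The radius grows by at most $2t_0$, and $|P\setminus R|$ is at least halved.

There is always a second hole outside $R$, so some search stops within $O(\log n)$ stages. Augmenting along the lifted path removes two holes. In total we have changed $O(t_0\log n)=\tilde O(K|X|+\alpha^{-4})$ edges. ∎

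### 4.4 Completing the proof of Theorem 6

For (a), the edges of the given matching lie inside pieces. Pieces have even size, so both holes lie in the same one. Proposition 10 with $S=\emptyset$ gives $L=O(\alpha^{-1}\log n)$ in the bipartite case and $L=\tilde O(\alpha^{-4})$ in general.

*Part (b), general graphs.* Unwind from $M'$ to an arbitrary perfect matching, and repair each intermediate matching by (a). Consecutive repaired matchings $F_1,F_2$ are within distance $2L+2$. It suffices to show that $H(F_1)-H(F_2)\in g\mathbb Z$.

The sets $S_1=F_1\setminus F_2$ and $S_2=F_2\setminus F_1$ cover the same vertices and have at most $L+1$ edges each. Delete from $M'$ the edges that meet $V(S_1)$, and apply Proposition 10 in each piece. This gives a perfect matching $M_1\supseteq S_1$ within distance
$$\tilde O(L^2\alpha^{-3}+L\alpha^{-4})=\tilde O(\alpha^{-11})$$
of $M'$. Put $M_2=(M_1\setminus S_1)\cup S_2$.

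For a suitable $\ell=\tilde O(\alpha^{-11})$, both $M_1$ and $M_2$ differ from $M'$ by cycles of length at most $\ell$. Hence $H(F_1)-H(F_2)=H(M_1)-H(M_2)\in g\mathbb Z$.

*Part (b), bipartite graphs.* In each piece, form a digraph on the gadget side. It has an arc $x\to x'$ whenever $x\ne x'$ and $x$ is adjacent to the mate $y'$ of $x'$. The arc has weight $w(xy')-w(x'y')$. Directed cycles correspond to alternating cycles with the same weight.

Since Rule 3 does not apply, the digraph is strongly connected with diameter $r=O(\alpha^{-1}\log n)$. Take $\ell=\max\{L,4r+2\}$. A closed walk with at most $2r+1$ arcs splits into directed cycles, so its weight lies in $g\mathbb Z$.

Fix a root, and fix shortest paths from the root to each $x$ and back. Let their weights be $f(x)$ and $f'(x)$. For an arc $x\to x'$ of weight $a$, both $f(x)+a+f'(x')$ and $f(x')+f'(x')$ lie in $g\mathbb Z$. So $a\in f(x')-f(x)+g\mathbb Z$. By telescoping, every alternating cycle has weight in $g\mathbb Z$. ∎

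## 5 Proofs of Theorem 7 and Lemmas 8 and 9

*Proof of Theorem 7.* Take a maximal family of disjoint short cycles of non-zero weight. If it has at most $20A^2$ members, return it with $g=0$.

Otherwise, $10A$ of its members have the same weight $a\ne0$. Keep only these, and build a second family $\mathcal T$, initially empty. Let $\Sigma\subseteq\mathbb Z/a\mathbb Z$ be the set of residues of the weights of subfamilies of $\mathcal T$. While some short cycle is disjoint from all chosen cycles and has weight $b$ with $\Sigma+b\ne\Sigma$, add it to $\mathcal T$. Each addition enlarges $\Sigma$, so $|\mathcal T|<|a|\le A$.

Let $\mathcal C$ consist of both families, and define $g>0$ by $g\mathbb Z=\{b:\Sigma+b=\Sigma\}$. The stopping rule gives (a).

For (b), put $\sigma=5Aa$, and let $z\in g\mathbb Z$ satisfy $|z-\sigma|\le4A$. Since $0\in\Sigma$, some subfamily of $\mathcal T$ has weight $r\equiv z\pmod a$, and $|r|\le|a|A$. The integer $(z-r)/a$ is within $5A$ of $5A$, so it lies in $[0,10A]$. Adding that many cycles of weight $a$ gives total weight $z$. ∎

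*Proof of Lemma 8.* By Edmonds' theorem, the minimum-weight perfect matching problem with integer weights has a half-integral optimal dual solution [7], [23, Chapter 25]. That is, there are half-integers $y_v$ for vertices and $z_U\ge0$ for odd sets such that $\sum_v y_v+\sum_U z_U=k^-$ and
$$\bar w(uv):=w(uv)-y_u-y_v-\sum_{U:\,uv\in\partial U}z_U\ \ge0$$
for every edge $uv$. Here $\partial U$ is the set of edges leaving $U$. Every perfect matching $F$ satisfies

$$H(F)-k^-=\sum_{e\in F}\bar w(e)+\sum_Uz_U\big(|F\cap\partial U|-1\big).\tag{7}$$

Let $S'$ contain the edges of $M'$ with $\bar w>0$. Let it also contain $M'\cap\partial U$ for every $U$ with $z_U>0$ and $|M'\cap\partial U|\ge3$. By half-integrality, each term of (7) for $M'$ contributes at most three times its value to $|S'|$. So $|S'|\le3D$.

If $F\supseteq S'$, both sums in (7) are at least as large for $F$ as for $M'$. For the symmetric statement, negate $w$. ∎

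*Proof of Lemma 9.* Let $[j_1,j_2]\ni t$ be a maximal interval on which $\varphi$ is affine, with slope $\kappa$. Then $\varphi(j_i)=\log c'_{j_i}$. Put $t^*=j_1+j_2-t$, so that $c'_{j_1}c'_{j_2}=e^{\varphi(t)+\varphi(t^*)}$.

Given perfect matchings $F_1,F_2$ of weights $j_1,j_2$, stop their unwinding at a matching $F$ with $|H(F)-t|\le W$. Then $|H(F^*)-t^*|\le3W$. Repair both $F$ and $F^*$ by Theorem 6(a). The two resulting perfect matchings have weights within $(L+3)W\le4A$ of $t$ and $t^*$ respectively. By Section 1.4, this map on pairs is $n^{O(L)}$-to-one.

For $|j-t^*|\le4A$, concavity gives $c'_j\le e^{\varphi(t^*)+4A|\kappa|}$. Therefore
$$e^{\varphi(t)+\varphi(t^*)}\le n^{O(L)}\Big(\sum_{|j-t|\le4A}c'_j\Big)(nW+1)\,e^{\varphi(t^*)+4A|\kappa|}.$$
Now bound $|\kappa|$ by (1). ∎

## 6 Applications

### 6.1 Counting even subgraphs

The numbers of even subgraphs of each size form the weight enumerator of the cycle code. They are also the coefficients of the high-temperature expansion of the Ising model.

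*Proof of Theorem 3.* We use Fisher's construction [9]. Delete isolated vertices, and give the original edges weight 1. All new edges will have weight 0.

Split each vertex of degree above three into a path of vertices of degree three. Every even subgraph extends uniquely to the new edges. Next, replace each vertex by a triangle with a pendant vertex at each corner, and attach its incident edges to distinct pendant vertices.

A choice of incident edges extends to a matching covering these six vertices exactly when it has even size, and the extension is then unique. So even subgraphs with $k$ edges correspond bijectively to perfect matchings of weight $k$ in a graph with $O(m)$ vertices. Apply Theorem 1. ∎

The analogous statement for cuts would solve Max-Cut in time $2^{o(m)}$, contradicting the randomized exponential time hypothesis [13].

### 6.2 Counting matchings and permutations

To count matchings with $j$ edges and weight $k$, add $n-2j$ new vertices, each joined to all of $V$ by edges of weight 0. Each such matching extends to a perfect one in $(n-2j)!$ ways. Theorem 1 thus estimates the joint counts by size and weight.

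For a complete bipartite graph, Theorem 1 estimates every point probability of the statistic $\sum_iw(i,\pi(i))$ of a uniform permutation $\pi$. The error is relative, however small the probability is.

### 6.3 Finding an exact matching

*Proof of Theorem 4.* For each extendable $S$ with $|S|\le s$, compute perfect matchings of $G-V(S)$ of minimum and maximum weight, and unwind from one to the other. Replace each matching in the unwinding by a nearest perfect matching of $G-V(S)$, which is a weighted matching computation. Add $S$, and examine all edge sets within distance $2s$ of the result. This takes time $n^{O(s)}$.

Suppose some perfect matching has weight $k$, and let $S$ be its set from Section 3.1. In Case 1, one of the two extreme matchings gives weight $k$. In Case 2, some repaired matching has weight within $(L+1)W\le4A$ of $t$. Switching cycles of $\mathcal C$ then gives weight $k$ and changes at most $2|S|$ edges. ∎

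## 7 Lower bounds

We finish by showing that pinning is necessary, and that it has limits.

**Proposition 13.** *There are arbitrarily large bipartite graphs with weights in $\{0,1\}$ for which:*

*(a) some non-empty level has probability $2^{-\Omega(n)}$ under $\mu_\beta$ for every $\beta$;*

*and others for which:*

*(b) the conclusion of Theorem 2 requires $s=\Omega(\sqrt n)$.*

*Proof.* (a) Take two disjoint 4-cycles. In the first, give one edge weight 1, and replace an adjacent edge by a gadget of value $2^r$ from Section 1.3. In the second, give two opposite edges weight 1. All other weights are 0. Then $n=O(r)$ and $(c_0,c_1,c_2,c_3)=(2^r,1,2^r,1)$. So $\mu_\beta(H=1)\le2^{-r}$ for all $\beta$.

(b) Take $r$ cycles of length $2r$ and $r$ cycles of length $2r+2$, each with weights alternating between 0 and 1. Then $n=\Theta(r^2)$. Let $M$ use the edges of weight 1 on the shorter cycles and the edges of weight 0 on the longer ones.

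The equation $xr+y(r+1)=r^2$ has only the non-negative integer solution $(r,0)$, so $c_{H(M)}=1$. After at most $s$ pins, at least $r-s$ cycles of each length remain free, and they are independent under $\mu_{S,\beta}$.

If $\beta\ge0$, each free longer cycle agrees with $M$ with probability at most $1/2$. If $\beta\le0$, the same holds for each free shorter cycle. So Theorem 2 requires $e^{-s}\le2^{s-r}$, which gives $s\ge r/3$. ∎

A polynomial-time scheme would therefore need a richer family of distributions than small pinnings and a single temperature. Whether $P_{\rm all}$ has an FPRAS remains open.
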